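# Model Mismatch Adds an Exponential to the Waterbed Bounds of a Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*This paper determines how fast the sensitivity peak of a disturbance observer (DOB) must grow when deeper attenuation is demanded with fixed band edges. If the sensitivity is at most $\alpha$ in the low band, the Bode and Poisson bounds of Sariyildiz and Ohnishi give a peak of order at least $\alpha^{-\kappa}$, where $\kappa$ depends on the band edges and the right half plane (RHP) zeros. Here the ratio of the plant to the inverted model is any fixed, stable, biproper transfer function other than 1, possibly delayed, with positive DC gain and no imaginary zeros. The roll-off is assumed deep enough to gain-stabilize this mismatch. It is shown that the least peak over all stable low pass filters is $\exp(\alpha^{-\kappa+o(1)})$ as $\alpha\to0$, with the same $\kappa$. The known bounds can therefore be improved by one exponential, and the new exponent is sharp. Without delay, the filter also needs $\alpha^{-\kappa+o(1)}$ zeros, whatever its peak and its number of poles. If a known mismatch is placed inside the observer, a peak of $\alpha^{-\kappa+o(1)}$ and an order of $O(\log(1/\alpha))$ suffice.*

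## 1. INTRODUCTION

A DOB passes the plant output through the inverse of a nominal model, subtracts the control input, and feeds the difference back through a low pass filter (LPF) [1,2]. The inverted model seldom equals the plant. Part of the difference is parameter error. Another part is deliberate, since a delay or an RHP zero has no stable causal inverse and must be left out of the model. Conditions under which a fast observer tolerates model error are well established [3].

Sariyildiz and Ohnishi [4] applied the integrals of Bode [5] and of Freudenberg and Looze [6] to this loop. Let the sensitivity be at most $\alpha$ below $w_\beta$, let the loop roll off above $w_\gamma$, and let $M$ be the sensitivity peak. Their bounds for minimum-phase plants, delayed plants and plants with an RHP zero (Eq. (21), Theorem 2 and Eq. (40) of [4]) all have the form

$$\log M\ \ge\ \kappa\log(1/\alpha)-O(1). \tag{1}$$

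They regard these bounds as conservative and attribute this to their piecewise constant specifications. Later work includes Bode integrals for quasiperiodic observers [7] and exact tuning of a filter of fixed shape [8]. These works do not determine the true growth of $M$.

This paper finds that growth. The integrals behind (1) use only the stability of the loop around the actual plant. A DOB also has a stable LPF, so it stabilizes the inverted model as well. Under the assumptions of Section 2, this second requirement changes the law for the least peak to

$$\log\log M=(\kappa+o(1))\log(1/\alpha)\qquad(\alpha\to0).$$

This holds for every fixed mismatch, however small. Both the lower bound and a matching construction are given. When the second requirement is removed, the coefficient $\kappa$ in (1) is exact. Thus the additional exponential comes from the structure of the observer.

Several ingredients are classical. Stabilizing two plants amounts to finding a stable function with a stable inverse [9,10]. Ganesh and Pearson [11] used the logarithm of such a function to design stable controllers, and Smith and Sondergeld [12] showed that stable controllers may need arbitrarily high order. The weighted Cauchy integral used below follows the Hermite–Walsh method of approximation [13]. Placing the non-invertible factor inside the model is the idea of internal model control [14]. To the author's knowledge, the doubly exponential law, its exact exponent and the bound on the number of filter zeros are new.

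Section 2 states the design problem. Section 3 derives the constraints, first as explicit inequalities for two types of plant and then as sharp asymptotic laws. Section 4 contains case studies, and Section 5 concludes.

## 2. DISTURBANCE OBSERVER

Let $G$ be the plant, $G_n$ the minimum-phase model that is inverted, and $Q$ the LPF. The disturbance estimate is $Q(G_n^{-1}y-u)$, where $u$ is the control input and $y$ the output. In terms of the mismatch $r=G/G_n$, the open-loop, sensitivity and co-sensitivity functions of the inner loop are

$$L=\frac{rQ}{1-Q},\qquad S=\frac{1-Q}{U},\qquad T=\frac{rQ}{U},\qquad U=1-Q+rQ. \tag{2}$$

The open RHP is denoted by $\mathbb C_+$. A function is called real if $f(\bar s)=\overline{f(s)}$.

*Assumption 1:* $r(s)=r_0(s)e^{-\tau s}$, where $\tau\ge0$ and $r_0$ is real, rational, stable and biproper. Moreover, $r_0$ has no imaginary zeros, $r_0(0)>0$, and $r\not\equiv1$.

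The distinct zeros of $r$ in $\mathbb C_+$, if any, are denoted by $z_i$.

Fix $0<w_\beta<w_\gamma$, $0<\delta<1$, and integers $\nu\ge0$ and $p\ge\max(1,\nu)$. Let $I_\beta$, $I_m$ and $I_\gamma$ be the sets of points $jw$ with $|w|\le w_\beta$, $w_\beta<|w|<w_\gamma$ and $|w|\ge w_\gamma$, respectively. The design requirements are

$$|S|\le\alpha\ \text{ on }I_\beta,\qquad |T(jw)|\le\delta\,(w_\gamma/|w|)^{\nu}\ \text{ on }I_\gamma. \tag{3}$$

For $\nu=0$ these are the requirements of Theorem 3 of [4]. For $\nu\ge2$ they are those of its Theorem 1, up to the value of $\delta$.

*Assumption 2:* $q:=\delta\sup_{I_\gamma}|1-1/r|<1$.

This says that the mismatch is gain-stabilized above $w_\gamma$. For a delay or an all-pass mismatch, $\delta<1/2$ suffices.

An LPF is *admissible* if it is real, rational and stable, has relative degree at least $p$ and $Q(0)=1$, and $U$ has no zero in the closed RHP. The last condition is stability of the inner loop. The order is unrestricted, and zeros are allowed. Define

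$$M(\alpha)=\inf\{\|S\|_\infty:\ Q\text{ is admissible and satisfies (3)}\}.$$

Throughout, $\Lambda=\log(1/\alpha)$ and $\rho=\sup_w|r(jw)-1|$. The letter $C$ denotes constants independent of $\alpha$ and $Q$.

For an admissible LPF, $U\to1$ at infinity in the closed RHP. Hence $V=\log U$ has a bounded, real, analytic branch there with $V(\infty)=0$. Let $\ell=\log r$ be continued from its real value at $s=0$ along $I_\beta$, and from there into any adjacent simply connected domain free of zeros. Put $Y=\ell-V$.

*Lemma 1:* Under Assumptions 1 and 2, let $Q$ be admissible and satisfy (3), with $\rho\alpha<1$. Then

$$|Y|\le\eta:=-\log(1-\rho\alpha)\ \text{ on }I_\beta,\qquad |r/U|\le1+\rho\|S\|_\infty\ \text{ on }\mathbb C_+, \tag{4}$$

$$|V(jw)|\le\frac{q}{1-q}\,(w_\gamma/|w|)^\nu\ \text{ on }I_\gamma. \tag{5}$$

The bounds (4) need neither the roll-off requirement nor Assumption 2.

*Proof:* From (2),

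$$e^{Y}=\frac rU=1+(r-1)S,\qquad e^{-V}=1-\Big(1-\frac1r\Big)T. \tag{6}$$

Since $Y(0)=0$ and $|e^Y-1|\le\rho\alpha<1$ on $I_\beta$, the function $Y$ is the principal logarithm there. This gives the first bound. The second follows from the maximum principle. Since $V(\infty)=0$ and $q<1$, the function $-V$ is the principal logarithm on $I_\gamma$, which gives (5). ∎

By (6), $1+(r-1)S$ can vanish in $\mathbb C_+$ only where $r$ does. The sensitivity integrals do not use this fact.

## 3. DESIGN CONSTRAINTS OF DISTURBANCE OBSERVER

### 3.1. Minimum-Phase Plant

Suppose that $\tau=0$ and that neither $r$ nor $r-1$ vanishes in the closed RHP or at infinity. This holds for the uncertainty model $r=1+\Delta W$ of [4] when $\Delta\ne0$ and $e_{min}>0$. Then $\ell$ is bounded, analytic and free of zeros, and $\ell_0=\inf_w|\ell(jw)|$ is positive.

*Theorem 1:* For such a mismatch, let Assumptions 1 and 2 hold, with $\nu\ge2$ and $\alpha\le1/(1+\rho)$. Let $Q$ be admissible and satisfy (3). Put

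$$K=\log(1+\rho\|S\|_\infty),\qquad M_e=\sup_w|2K/\ell(jw)-1|.$$

Then

$$w_\gamma\log M_e\ \ge\ w_\beta\log\Big(\frac{2K}{\eta}-1\Big)-\frac{2q\,w_\gamma}{(1-q)(\nu-1)\ell_0}. \tag{7}$$

*Proof:* Since $\|S\|_\infty\ge1$, we have $\eta\le K$. By (4), $\operatorname{Re}Y\le K$, so $|2K-Y|\ge\max(K,|Y|)$. Consider

$$F=\Big(\frac{2K}{\ell}-1\Big)\frac{Y}{2K-Y}=1-\frac{2KV}{\ell\,(2K-Y)}.$$

This function is real and analytic in the closed RHP, and $F=1+O(|s|^{-2})$. By Bode's formula [6], $\int_0^\infty\log|F(jw)|\,dw$ equals $\pi$ times the sum of the real parts of its RHP zeros. The integral is therefore nonnegative.

By Lemma 1, $|F|\le M_e\eta/(2K-\eta)$ on $I_\beta$, $|F|\le M_e$ on $I_m$, and $\log|F|\le2|V|/\ell_0$ on $I_\gamma$. Integrating these bounds and using (5) gives (7). ∎

The quantity $M_e$ acts as the peak in Bode's trade-off, but it grows only logarithmically with the actual peak.

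### 3.2. Plant with a Real RHP Zero

The substitution

$$s=w_\beta\cot t,\qquad t=x+jy,\qquad 0<x<\pi/2, \tag{8}$$

maps a strip conformally onto $\mathbb C_+$. The side $x=\pi/2$ corresponds to $|w|<w_\beta$. On the side $x=0$ we have $|w|=w_\beta\coth|y|$.

*Theorem 2:* Let Assumption 1 hold with $\tau=0$, and let $r$ have exactly one RHP zero $z$, which is simple. Let $Q$ be admissible, with $|S|\le\alpha<1/\rho$ on $I_\beta$, and put $K=\log(1+\rho\|S\|_\infty)$. Then, for every $\lambda>0$,

$$\pi\lambda K+2\eta\cosh^2\frac{\pi\lambda}{2}\ \ge\ 2\pi\int_0^{\arctan(w_\beta/z)}\frac{\sinh^2\lambda t}{\sin^2t}\,dt. \tag{9}$$

*Proof:* The function $Y$ is analytic in $\mathbb C_+\setminus[z,\infty)$ and bounded at infinity. It has a logarithmic singularity at $z$, and its value above the cut minus its value below is $-2\pi j$. The function $\Psi(s)=-\sinh^2\lambda t(s)$ is bounded, analytic and $O(|s|^{-2})$. Cauchy's theorem gives

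$$\int_{-\infty}^{\infty}Y(jw)\Psi(jw)\,dw=-2\pi\int_z^\infty\Psi(s)\,ds.$$

By (8), the right side is $w_\beta$ times the right side of (9).

On $I_\beta$ we have $|Y\Psi|\le\eta\cosh^2(\pi\lambda/2)$. On the rest of the axis, $\operatorname{Re}Y\le K$ and $\Psi=\sin^2\lambda y\ge0$. The integral of $\Psi$ over that part is

$$2w_\beta\int_0^\infty\frac{\sin^2\lambda y}{\sinh^2y}\,dy=w_\beta(\pi\lambda\coth\pi\lambda-1)\le\pi\lambda w_\beta .$$

Taking real parts gives (9). ∎

### 3.3. Plant with Any Time-Delay and RHP Zero(s)

#### *3.3.1. The Poisson Weights*

Let $\theta_\beta$ and $\theta_m$ be the Poisson integrals in $\mathbb C_+$ of the indicator functions of $I_\beta$ and $I_m$. Define

$$\kappa_\infty=\frac{w_\beta}{w_\gamma-w_\beta},\qquad \kappa=\max\Big\{\kappa_\infty,\ \max_i\frac{\theta_\beta(z_i)}{\theta_m(z_i)}\Big\},\qquad H_a=a\theta_m-\theta_\beta\quad(a>0). \tag{10}$$

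If there is no RHP zero, $\kappa=\kappa_\infty$. The harmonic function $H_a$ has boundary values $-1$, $a$ and $0$ on the three bands.

*Lemma 2:* Under Assumption 1, the following hold in the coordinates (8).

(a) If $H_a\ge0$ at a point, then $H_a\ge0$ on the horizontal segment from that point to the side $x=0$.

(b) If $a<\kappa_\infty$, there is $y_0>0$ such that $H_a<0$ wherever $|y|<y_0$. This region contains all $s\in\mathbb C_+$ of large modulus.

(c) If $a>\kappa$, there is a piecewise smooth arc $\Gamma$ in $\mathbb C_+$, symmetric about the real axis and with its endpoints on $I_m$, such that $H_a>0$ and $r\ne1$ on $\Gamma$, endpoints included. It divides $\mathbb C_+$ into a bounded part $\Omega_1$ adjacent to $I_\beta$ and a part $\Omega_2$ adjacent to $I_\gamma$. Every $z_i$ lies in $\Omega_2$.

*Proof:* Let $\coth y_\gamma=w_\gamma/w_\beta$. We have $\theta_\beta=2x/\pi$, and the Poisson kernel of the strip gives

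$$\frac{\theta_m}{\theta_\beta}=\frac{\sin2x}{2x}\int_{|v|>y_\gamma}\frac{dv}{\cosh2(y-v)-\cos2x}.$$

This ratio decreases strictly in $x$, which proves (a). It tends to $0$ as $x\to\pi/2$. As $x\to0$, it tends to $+\infty$ if $|y|\ge y_\gamma$, and otherwise to

$$\tfrac12\big[\coth(y_\gamma-y)+\coth(y_\gamma+y)\big]-1.$$

By convexity, this limit is at least $\coth y_\gamma-1=1/\kappa_\infty$, with equality at $y=0$. Its continuity at $y=0$ proves (b).

If $a>\kappa$, it follows that $\{H_a>0\}=\{x<x_0(y)\}$ for a continuous even function $x_0$ with values in $(0,\pi/2)$. This set contains every $z_i$. Choose $y_1>y_\gamma$ and a smooth even function $0<x_1<x_0$ so that

$$\Omega_2=\{|y|<y_1,\ 0<x<x_1(y)\}$$

contains every $z_i$. Let $\Gamma$ consist of the three sides of $\Omega_2$ inside the strip, with their endpoints. The zeros of $r-1$ are countable, so a slight change of $y_1$ and a slight scaling of $x_1$ avoid them. ∎

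For a single real zero $z$, the same monotonicity gives

$$\kappa=\frac{\arctan(w_\beta/z)}{\arctan(w_\gamma/z)-\arctan(w_\beta/z)}. \tag{11}$$

This is the coefficient in Eq. (40) of [4], while $\kappa_\infty$ is the coefficient in its Eq. (21).

#### *3.3.2. The Lower Bound*

Three standard facts of potential theory are used [15].

- **(F1)** Let $f$ be analytic with $|f|\le A$ on a half-plane or half-disk. If $|f|\le B$ on boundary arcs of harmonic measure $\omega(s)$, then $|f|\le B^{\omega}A^{1-\omega}$.
- **(F2)** If a sequence of subharmonic functions is locally uniformly bounded above, the upper semicontinuous regularization of its upper limit is subharmonic or identically $-\infty$.
- **(F3)** A subharmonic function on $\mathbb C_+$ that is bounded above, and has nonpositive upper limit at all but finitely many boundary points, is nonpositive.

*Lemma 3:* Let Assumptions 1 and 2 hold and let $a>0$. Suppose that, along a sequence $\alpha\to0$, admissible LPFs satisfy (3) and one of the following conditions:

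(i) $\log|1/U|\le\alpha^{-a}$ on $\mathbb C_+$;

(ii) $\tau=0$ and $|\operatorname{Im}V|\le\alpha^{-a}$ on $\mathbb C_+$.

Then $a\ge\kappa$.

*Proof:* Put $K=2\alpha^{-a}$. Let $c=1$ in case (i) and $c=j$ in case (ii). On the half-plane $\operatorname{Re}(cX)\le K$, define

$$\sigma(X)=\frac{2KX}{2K-cX}.$$

There $|2K-cX|\ge\max(K,|X|)$, and $X=2K\sigma/(2K+c\sigma)$. Hence

$$|\sigma(X)|\le2\min(K,|X|),\qquad |\sigma(X)-\sigma(X')|\le4|X-X'|, \tag{12}$$

$$|X|\le2|\sigma(X)|\quad\text{whenever }|\sigma(X)|\le K. \tag{13}$$

The function $-V$ takes its values in this half-plane. On each domain used below, $\operatorname{Re}(c\ell)\le C$. So $Y$ also takes its values there when $\alpha$ is small.

*Step 1: $H_a(z_i)\ge0$ for every $i$.* Suppose that there are RHP zeros, and put

$$g(s)=\Big(\frac{r'(s)}{r(s)}-V'(s)\Big)\prod_i(s-z_i).$$

This function is analytic in $\mathbb C_+$. Each $g(z_i)$ is a nonzero number independent of $\alpha$.

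By (5) and (12), $|\sigma(-V)|$ is at most $2K$ everywhere and at most $C$ on $I_\gamma$. By (F1), it is $o(K)$ on compact subsets of $\mathbb C_+$. By (13) and Cauchy's estimate, $V$ and $g$ are $O(K)$ on compact subsets. Let $\chi$ be the regularized upper limit of $\Lambda^{-1}\log|g|$. Then $\chi\le a$ and $\chi(z_i)\ge0$, and $\chi$ is subharmonic by (F2).

Take a half-disk in $\mathbb C_+$ with diameter in $I_\beta$ and no $z_i$ in its closure. Let $\omega$ be the harmonic measure of the diameter. By (4), (12) and (F1),

$$|\sigma(Y)|\le(C\alpha)^{\omega}(2K)^{1-\omega}.$$

The right side is $o(K)$ on compact subsets, so $Y$ obeys twice this bound there. Cauchy's estimate for $Y'=r'/r-V'$ on arbitrarily small disks gives $\chi\le-\omega+a(1-\omega)$.

If the diameter lies in $I_\gamma$, the same argument with $-V$ and (5) gives $\chi\le a(1-\omega)$.

The boundary upper limits of $\chi$ are therefore at most $-1$, $a$ and $0$ at interior points of the three bands. By (F3), $\chi\le H_a$. Hence $H_a(z_i)\ge0$.

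*Step 2: $a\ge\kappa_\infty$.* Suppose that $a<\kappa_\infty$. Join each $z_i$ to the imaginary axis by the segment of Lemma 2(a), and let $\Sigma$ be the union of these cuts. By Step 1, $H_a\ge0$ on $\Sigma$. By Lemma 2(b), $\Sigma$ is bounded.

The domain $\mathbb C_+\setminus\Sigma$ is simply connected, and $\ell$ is analytic on it. The jumps of $\ell$ across $\Sigma$ are bounded, and $|\ell(s)|\le C|1+s|$ on the imaginary axis.

Let $\Phi_0$ be analytic in $\mathbb C_+$ with $|\Phi_0|=e^{\Lambda H_a}$, and put

$$F=\frac{\sigma(Y)}{(1+s)\Phi_0}.$$

For each $\alpha$, this function is bounded and analytic off $\Sigma$. It is continuous up to the axis and to each side of the cuts, except at finitely many points. By (4), (5) and (12), $|F|\le C$ on all three bands. Its jumps across $\Sigma$ are at most $C$, by (12) and because $|\Phi_0|\ge1$ there.

Apply Cauchy's formula on the slit half-plane with the kernel $(\xi-s)^{-1}-(\xi+\bar s)^{-1}$. The axis contributes a Poisson integral, and the cuts contribute integrals of the jumps. Thus

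$$|F(s)|\le C+C/\operatorname{dist}(s,\Sigma),$$

where the last term is absent if $\Sigma$ is empty.

Choose a half-disk $D$ with diameter far out on $I_\gamma$, so that $H_a<0$ in $D$ and $\overline D$ avoids both $\Sigma$ and the zeros of $r-1$. Then $|\sigma(Y)|\le Ce^{\Lambda H_a}$ in $D$. By (13) and (6),

$$S=\frac{e^Y-1}{r-1}$$

is uniformly bounded on $\overline D$ and tends to zero at every point of $D$.

Apply Cauchy's theorem to a smaller concentric half-disk. By dominated convergence on its arc, the integral of $S$ along its diameter tends to zero. This contradicts $\operatorname{Re}S=1-\operatorname{Re}T\ge1-\delta>0$ on $I_\gamma$.

Steps 1 and 2 together give $a\ge\kappa$. ∎

#### *3.3.3. A Matching Design*

The requirements (3) ask that $V$ be close to $\ell$ on the low band and close to $0$ on the high band. The next lemma joins these two targets. Put $\zeta=(1-s)/(1+s)$.

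*Lemma 4:* Let Assumption 1 hold, let $\kappa<a_1<a$, and take $\Gamma$ from Lemma 2(c) for $a_1$.

(a) There is a real polynomial $P$ in $\zeta$ such that

$$\operatorname{Re}P<-1\text{ on }I_\beta,\quad \operatorname{Re}P<0\text{ on }I_\gamma\cup\{\infty\},\quad \operatorname{Re}P>0\text{ on }\Gamma,\quad \operatorname{Re}P<a\text{ for }|\zeta|\le1. \tag{14}$$

(b) Let $h$ be real and analytic near $\overline{\Omega}_1$. Let $\mu$ be real and analytic in an open half-plane containing the closed RHP, with $\mu\ne0$ on $\Gamma$. For a small fixed $\varepsilon>0$, prolong both ends of $\Gamma$ horizontally to $\operatorname{Re}s=-2\varepsilon$, and enlarge $\Omega_1,\Omega_2$ to the two parts of $\operatorname{Re}s>-\varepsilon$. Orient $\Gamma$ with $\Omega_1$ on its left. With $\Phi=e^{\Lambda P}$, define

$$J(s)=\frac1{2\pi j}\int_\Gamma\frac{h(\xi)\,d\xi}{\mu(\xi)\Phi(\xi)(\xi-s)},\qquad X=\begin{cases}h-\mu\Phi J&\text{on }\Omega_1,\\ -\mu\Phi J&\text{on }\Omega_2.\end{cases} \tag{15}$$

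Then $X$ is real and analytic for $\operatorname{Re}s>-\varepsilon$, and $|J(s)|\le C/|1+s|$ on $\Omega_1\cup\Omega_2$.

*Proof:* (a) The function $H_{a_1}$ has a positive minimum on $\Gamma$. Make its boundary values continuous by linear interpolation on four short intervals of $I_m$ next to the band edges. Since $\Gamma$ stays away from the edges, the Poisson integral changes arbitrarily little on $\Gamma$. Subtract a small positive constant, and approximate the resulting even function uniformly on $|\zeta|=1$ by a cosine polynomial. This is the real part of the required $P$.

(b) By the Plemelj formula, $J$ jumps by $f=h/(\mu\Phi)$ across $\Gamma$. Hence $X$ has no jump and is analytic. It is real by the symmetry of $\Gamma$.

For small $\varepsilon$, we have $|\Phi|\ge1$ in a fixed neighborhood of the prolonged arc. So $f$ is analytic and at most $C$ in modulus there. This gives the bound on $J$ away from $\Gamma$. Near $\Gamma$, write

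$$2\pi jJ(s)=\int_\Gamma\frac{f(\xi)-f(s)}{\xi-s}\,d\xi+f(s)\int_\Gamma\frac{d\xi}{\xi-s}.$$

The first integral is bounded by Cauchy's estimate. The second is a logarithm, which is bounded because $s$ stays away from the ends of the arc. ∎

*Theorem 3:* Under Assumptions 1 and 2, $M(\alpha)$ is finite for small $\alpha$, and

$$\lim_{\alpha\to0}\frac{\log\log M(\alpha)}{\log(1/\alpha)}=\kappa. \tag{16}$$

*Proof: Lower bound.* On the imaginary axis, $|r|$ is bounded below. By (4) and the maximum principle, $|1/U|\le C\|S\|_\infty$ on $\mathbb C_+$. Suppose that $\log M(\alpha)<\alpha^{-a'}$ along a sequence $\alpha\to0$, where $0<a'<\kappa$. Then condition (i) of Lemma 3 eventually holds for any fixed $a\in(a',\kappa)$, which is a contradiction.

*An analytic filter.* Fix $a>\kappa$. Apply Lemma 4 with

$$h=\ell,\qquad \mu=(1-r)\mu_0,\qquad \mu_0=\frac{s}{(1+s)^{p+1}}.$$

Put $\psi=\mu_0\Phi J$. Then $\psi(0)=0$ and $|\psi|\le C|\Phi|/|1+s|^{p+1}$. Define $U_*=e^X$ and $Q_*=(1-U_*)/(1-r)$, and let $S_*,T_*$ be given by (2). By (15),

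$$Q_*=\begin{cases}1+r\varphi&\text{on }\Omega_1,\\ \varphi&\text{on }\Omega_2,\end{cases}\qquad \varphi=\frac{1-e^{-(1-r)\psi}}{1-r},\qquad |\varphi|\le|\psi|e^{C|\psi|}. \tag{17}$$

The zeros of $1-r$ are thus removable singularities of $Q_*$, and $Q_*(0)=1$. By (14), uniformly as $\alpha\to0$,

$$S_*=-\varphi e^{(1-r)\psi}=o(\alpha)\ \text{ on }I_\beta,\qquad T_*=r\varphi e^{(1-r)\psi}=o(1)\,|w|^{-p-1}\ \text{ on }I_\gamma .$$

In the closed RHP, $|U_*|$, $|1/U_*|$ and $|(1+s)^{p+1}Q_*|$ are all at most $\exp(C\alpha^{-a})$.

*A rational filter.* As a function of $\zeta$, $A_*=(1+s)^pQ_*$ is real, analytic in the unit disk and continuous on its closure. It equals 1 at $\zeta=1$. For any constant $C_1$, there is therefore a real polynomial $A$ with

$$A(1)=1,\qquad |A-A_*|\le\exp(-C_1\alpha^{-a})\ \text{ for }|\zeta|\le1. \tag{18}$$

Put $Q=A(\zeta)/(1+s)^p$. If $C_1$ is large enough, $|U-U_*|\le|U_*|/2$ in the closed RHP, so $Q$ is admissible. Also, for $C_1$ large and $\alpha$ small,

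$$|S-S_*|=|T-T_*|=\frac{|r|\,|Q-Q_*|}{|UU_*|}\le\frac{\alpha^2}{|1+s|^p}.$$

Since $p\ge\nu$, this filter satisfies (3), and $\|S\|_\infty\le\exp(C\alpha^{-a})$. Letting $a\downarrow\kappa$ proves (16). ∎

Without RHP zeros, (16) can be read as a bandwidth constraint:

$$\frac{w_\beta}{w_\gamma}=\lim_{\alpha\to0}\frac{\log\log M(\alpha)}{\log\log M(\alpha)+\log(1/\alpha)}.$$

The corresponding bound in Eq. (22) of [4] has $\log M$ in both places.

### 3.4. Order of the Low Pass Filter

Among the admissible LPFs that satisfy (3), let $m(\alpha)$ be the least numerator degree and $n(\alpha)$ the least order. No limit is placed on the peak.

*Theorem 4:* Under Assumptions 1 and 2 with $\tau=0$,

$$\lim_{\alpha\to0}\frac{\log m(\alpha)}{\log(1/\alpha)}=\lim_{\alpha\to0}\frac{\log n(\alpha)}{\log(1/\alpha)}=\kappa. \tag{19}$$

*Proof:* Write $Q=N_Q/D_Q$ and $r=N_r/D_r$ in lowest terms, and put $k=\deg N_Q+\deg D_r$. Then $U=f/g$, where

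$$g=D_QD_r,\qquad f=g+N_Q(N_r-D_r).$$

Both polynomials are Hurwitz and have degree greater than $k$, while $\deg(f-g)\le k$. Hence $f^{(k+1)}=g^{(k+1)}$, and

$$U=\prod_{i=0}^{k}\frac{g^{(i+1)}/g^{(i)}}{f^{(i+1)}/f^{(i)}}.$$

The logarithmic derivative of a nonconstant Hurwitz polynomial has positive real part in the closed RHP. In particular, its derivative has no zero there. By induction, each of the $2(k+1)$ logarithmic derivatives above has argument in $(-\pi/2,\pi/2)$, and each is positive on the positive real axis. Therefore

$$|\operatorname{Im}V|<\pi(k+1)\quad\text{on }\mathbb C_+.$$

Case (ii) of Lemma 3 now gives $n(\alpha)\ge m(\alpha)\ge\alpha^{-\kappa+o(1)}$.

For the upper bound, return to the construction in Theorem 3. Since $\tau=0$, the functions $r,\mu_0,P$ and $J$ are analytic at infinity. By (17), $A_*$ is analytic on a disk $|\zeta|\le R$, with $R>1$ independent of $\alpha$. Choose $R$ so close to 1 that $\operatorname{Re}P<a$ on this disk. Then $|A_*|\le\exp(C\alpha^{-a})$ there.

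The Taylor polynomial of degree $d$ has error at most $CR^{-d}\exp(C\alpha^{-a})$ on the unit disk. After adding a constant to restore $A(1)=1$, it satisfies (18) with $d=O(\alpha^{-a})$. The order of $Q$ is at most $d+p$. ∎

The LPFs in Eq. (9) of [4] have no zeros. Under the hypotheses of Theorem 4, they cannot reach an $\alpha$ below a positive level that is independent of their order and peak.

The same holds for all LPFs if the loop must be stable for every mismatch $1+b(r-1)$ with $0\le b\le1$. Then $U$ avoids $(-\infty,0]$, so $|\operatorname{Im}V|<\pi$, and Lemma 3 excludes $\alpha\to0$. This is a form of Bode's limit on feedback in unconditionally stable loops [5].

### 3.5. Observer That Contains the Mismatch

If $r$ is known, the estimate $Q(G_n^{-1}y-ru)$ can be used instead. Then $S=1-rQ$ and $T=rQ$, and the loop is stable for every stable $Q$ [14]. Let $M_0(\alpha)$ be the least peak under (3) for this structure, over real, rational, stable LPFs with relative degree at least $p$ and $Q(0)=1$.

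*Theorem 5:* Under Assumption 1, $\log M_0(\alpha)/\log(1/\alpha)\to\kappa$ as $\alpha\to0$. For each $a>\kappa$, a peak of $O(\alpha^{-a})$ is attained with an LPF of order $O(\log(1/\alpha))$.

*Proof:* Suppose that $\|S\|_\infty\le\alpha^{-a}$ along a sequence $\alpha\to0$. By (F3), $|S|\le2e^{\Lambda H_a}$. Since $S(z_i)=1$, we have $H_a(z_i)\ge0$. If $a<\kappa_\infty$, Lemma 2(b) makes $S$ uniformly bounded and convergent to zero in a half-disk on $I_\gamma$. This is impossible, as at the end of Lemma 3. Hence $a\ge\kappa$.

Conversely, for $a>\kappa$ apply Lemma 4 with $h=1/r$ and $\mu=\mu_0$, and put $Q_*=X$. Then $Q_*(0)=1$, $S_*=r\mu_0\Phi J=o(\alpha)$ on $I_\beta$, and $T_*=-r\mu_0\Phi J=o(1)|w|^{-p-1}$ on $I_\gamma$.

The function $(1+s)^pQ_*$ is analytic at infinity even when $\tau>0$. It is $O(\alpha^{-a})$ on a fixed disk $|\zeta|\le R$ with $R>1$. A Taylor polynomial of degree $O(\Lambda)$, corrected at $\zeta=1$, approximates it within $\alpha^2$. Dividing by $(1+s)^p$ gives the required filter. ∎

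Table 1 collects the asymptotic results.

Table 1: Design constraints as $\alpha\to0$, under Assumptions 1 and 2

| | Bounds of [4] | Conventional DOB | Mismatch inside the observer |
|---|---|---|---|
| Least peak | at least of order $\alpha^{-\kappa}$ | $\exp(\alpha^{-\kappa+o(1)})$ | $\alpha^{-\kappa+o(1)}$ |
| Least LPF order | not treated | $\alpha^{-\kappa+o(1)}$ if $\tau=0$ | $O(\log(1/\alpha))$ |

## 4. CASE STUDIES

The numbers below are evaluations of the formulas of Section 3.

### 4.1. Minimum-Phase Plant

Let $r=2$, as when the nominal inertia of a servo is twice the actual one. Require $\alpha=0.01$, $w_\gamma=2w_\beta$, and $|L(jw)|\le\frac1{11}(w_\gamma/w)^2$ on $I_\gamma$. Equation (21) of [4] gives $\|S\|_\infty\ge76$.

These requirements imply (3) with $\delta=0.1$ and $\nu=2$, so $q=0.05$. Here $M_e=2K/\log2-1$, and $2K/\eta-1\ge M_e(\log2)/\eta$. By (7),

$$M_e\ge\frac{\log2}{\eta}\,e^{-0.304}>50.8 .$$

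Hence $K>17.9$, and every admissible LPF that meets the requirements has $\|S\|_\infty>5\times10^7$.

### 4.2. Plant with Time-Delay

Let $r=e^{-\tau s}$ with $\tau>0$, and take $w_\gamma=3w_\beta$ and $\delta<1/2$. Then $\kappa=1/2$ for every such delay. The least peak is $\exp(\alpha^{-1/2+o(1)})$. If the same delay is applied to the control input inside the observer, it falls to $\alpha^{-1/2+o(1)}$.

### 4.3. Plant with an RHP Zero

The approximate model in Section 4.3 of [4] gives

$$r=\frac{(50-s)(4s+0.4)}{s^2+200s+20}.$$

Here $|1-1/r|\le5/4$ on the imaginary axis, so Assumption 2 holds for the value $\delta=0.2$ used there. With $w_\beta=15$ and $w_\gamma=48$ rad/s, (11) gives $\kappa\approx0.62$. This is the exponent of both the logarithm of the least peak and the least filter order.

For a finite example, take $r=(z-s)/(z+s)$, $w_\beta=z$ and $\alpha=10^{-4}$, with no roll-off requirement. The Poisson integral gives $\|S\|_\infty\ge10^4$. In (9), take $\lambda=4.5$ and use $\sin^2t\le1/2$. The right side exceeds 405, and the second term on the left is less than 138. Hence $K>18.8$ and $\|S\|_\infty>7\times10^7$.

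### 4.4. Comments on Conservatism

Theorems 3 to 5 give exact exponents for a fixed mismatch and fixed band edges. They do not estimate the $o(1)$ terms. The explicit inequalities (7) and (9) are not claimed to be sharp, and they need not improve on [4] at the small peaks used in routine design. The matching filters establish sharpness and are not proposed for implementation.

Theorem 2 of [4] imposes its roll-off on a region of the RHP, which is stronger than (3). The lower bound applies to that setting when the implied $\delta$ is below 1 and satisfies Assumption 2, but the matching construction is proved only for (3). The outer-loop bound of [4] for RHP poles is not considered here.

## 5. CONCLUSION

A conventional DOB stabilizes two plants, the actual one and the model that it inverts. Under Assumptions 1 and 2, the Bode and Poisson rate $\alpha^{-\kappa}$ then governs the logarithm of the least sensitivity peak as $\alpha\to0$. Without delay, it also governs the number of filter zeros. Both exponents are attained, so no other choice of stable LPF improves them. When the mismatch is known, placing it inside the observer restores the classical rate.
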